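# Limits of fast stepwise regression with a correlation index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multidimensional index often allows stepwise regression to skip most of the available variables. This paper determines how many can be skipped in the worst case by a procedure which uses the index as a black box. Suppose that the $k$-th variable, $k\ge4$, is chosen from $N$ variables whose variance inflation factors are at most $V$. It must give more than $1/\alpha$ of the best decrease in the residual sum of squares, where $1<\alpha<V$. We prove that every adaptive, randomized procedure which guarantees this with $Q\ge1$ queries and $C$ examined variables satisfies

$$(\alpha-1)\,Q^{2/(k-2)}+(V-\alpha)\,(2C/N)^{2/(k-2)}\ \ge\ V-1 .$$

For fixed $\alpha$ and $V$ we give an algorithm which attains the whole curve, up to factors polynomial in $k$ and $\log N$. In particular, for $\log N\ll k\le N^{o(1)}$ the smallest possible $Q+C$ is $N^{(V-\alpha)/(V-1)+o(1)}$.

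**Keywords:** stepwise regression, multidimensional indexing, lower bounds, variance inflation factor

## 1 Introduction

Public statistical databases offer millions of potential predictors, and trying all of them at each step of a regression is slow. Żogała-Siudem and Jaroszewicz [10, 11] proposed storing the predictors in an index which finds variables correlated with a given vector. They proved that the best $k$-th variable is returned by one of $k$ range queries, and observed large speedups on Eurostat data.

Their theorem does not bound the number of other variables returned along with the best one. Each of these has to be retrieved and tested. One may hope to reduce their number by asking more queries, by choosing the queries adaptively, or by accepting a slightly worse variable.

This paper shows how much such changes can achieve. We prove an inequality between the number of queries, the number of examined variables, the accuracy and the collinearity of the data. It applies from the fourth step on, to every procedure which uses the index as a black box. We also give an algorithm which matches it up to factors polynomial in $k$ and in logarithms of the other parameters. We know of no earlier trade-off of this kind for stepwise regression.

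The closest earlier work concerns finding a point of large norm. Brieden et al. [3] bounded the number of oracle queries needed to approximate the radius of a convex body. Hiding a long vector in a random direction and covering the sphere with caps are both ideas from that line of work. There the number of retrieved points plays no role, which corresponds to the end $C/N\to0$ of our curve. Indyk [6] and Pagh et al. [9] find a $c$-approximate furthest point with about $N^{1/c^2}$ random projections. Our algorithm builds on their idea. When all variables are equally correlated with the residual, our problem reduces to theirs with $c^2=(V-1)/(\alpha^{\,0}\,V-\alpha)$, that is, $c^2=(V-1)/(V-\alpha)$. The contributions here are the lower bound for adaptive procedures along the whole curve, and a family of queries showing that general regression data is no harder than this special case.

Other approaches change the data structure. Har-Peled et al. [5] build a separate index for every set of $k-1$ variables, Basri et al. [1] search for subspaces after a quadratic change of coordinates, and Hajiaghayi and Monemizadeh [4] obtain better furthest neighbor exponents by preprocessing the points. Our lower bounds do not cover such methods.

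We use the following notation. Variables are vectors of $n$ observations, centered and scaled to unit norm, so correlations are inner products. The current model has $k-1$ variables spanning a space $U$, and $\mathbf H$ is the projection on $U$. The unit sphere $S$ of $U$ has dimension $d=k-2$, and $\sigma$ is the uniform probability measure on it. The current residual, scaled to unit norm, is $r$. The *database* consists of the $N$ variables not yet in the model.

## 2 The correlation index. Cost of selecting a variable

A *query* consists of a vector $q\in\mathbb R^n$, a threshold $\eta$ and a limit $\ell$. The index returns all variables $x$ with $\langle q,x\rangle\ge\eta$. If there are more than $\ell$, it returns the $\ell$ with the largest $\langle q,x\rangle$, breaking ties by serial number. Taking $\ell=N$ gives the range queries of [10], and taking $\eta=-\infty$ gives nearest neighbor queries.

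A *procedure* knows the target variable, the current model and all numerical parameters. It may use randomness and unlimited computation, and may base each query on earlier answers. It may also read a variable by its serial number, without being charged a query. It has no other access to the database. A variable is *examined* if it is returned or read at least once, and the procedure must output an examined variable.

A procedure has *budget* $(Q,C)$ if it always asks at most $Q$ queries and the expected number of distinct examined variables is at most $C$. Thus $C$ counts the variables to be downloaded and tested, and $N/C$ is the saving over ordinary stepwise regression. We do not count time spent inside the index or in preparing queries.

## 3 Collinearity and a difficult example

The *tolerance* of a variable is $\tau(x)=1-\|\mathbf Hx\|^2$, and $1/\tau(x)$ is its *variance inflation factor* (VIF), see e.g. [8]. By [10, Lemma 1], adding $x$ to the model removes the fraction

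$$g(x)=\frac{\langle r,x\rangle^2}{\tau(x)}$$

of the residual sum of squares (RSS). We call $g(x)$ the *gain*, and put $g(x)=0$ if $\tau(x)=0$. Stepwise regression picks a variable with the largest gain $g^*$, which we assume to be positive. A variable is *$\alpha$-good* if $g(x)>g^*/\alpha$, and $N_\alpha$ is the number of such variables.

Suppose that all VIFs are at most $V$. Stagewise regression maximizes $|\langle r,x\rangle|$, which takes two queries and gives a gain of at least $g^*/V$. The interesting range is therefore $1<\alpha<V$.

Table 1 shows the example behind our lower bounds. In it $z\in S$, $\xi=\pm1$, $1/V\le\tau<1/\alpha$, and $w$ is a centered unit vector orthogonal to $U$ and $r$. Such a vector exists when $n\ge k+2$. Both types of variables have unit norm and VIF at most $V$, and they are equally correlated with the residual.

**Table 1.** The hidden variable and the decoys.

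| variable | component in $U$ | along $r$ | along $w$ | gain |
|---|---|---|---|---|
| hidden, $x^+(z)$ | $\sqrt{1-\tau}\,z$ | $\sqrt\tau$ | $0$ | $1$ |
| decoy, $x^-(z,\xi)$ | $\sqrt{1-\alpha\tau}\,z$ | $\sqrt\tau$ | $\xi\sqrt{(\alpha-1)\tau}$ | $1/\alpha$ |

This situation arises in an actual run of stepwise regression. Add an orthonormal basis $e_1,\dots,e_{k-1}$ of $U$ to the predictors, and take the target $y=r+\sum_jB^{k-j}e_j$. When $e_1,\dots,e_{j-1}$ are in the model, the normalized residual tends to $e_j$ as $B\to\infty$. The gain of $e_j$ then tends to $1$, and the gains of later basis vectors tend to $0$. The gain of a variable $x$ from Table 1 tends, uniformly in $x$, to a value of at most

$$\frac{\langle x,e_j\rangle^2}{\langle x,e_j\rangle^2+\tau(x)}\le1-\tau(x)\le1-\frac1V .$$

So for some $B$ depending only on $k$ and $V$, the first $k-1$ steps select $e_1,\dots,e_{k-1}$ and leave the residual $r$. At step $k$ the hidden variable gives a perfect fit, while a decoy leaves the fraction $1-1/\alpha$ of the RSS.

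## 4 The trade-off between queries and examined variables

This section states the main results. Their proofs are in the Appendices. Throughout, $k\ge4$ and $1<\alpha<V$. Put

$$\kappa=\frac{\alpha-1}{V-1},\qquad\theta=1-\kappa=\frac{V-\alpha}{V-1},\qquad\varepsilon=1-\frac1\alpha,\qquad M(a,b)=\big(\kappa a^{2/d}+\theta b^{2/d}\big)^{d/2}.$$

The function $M$ is a weighted power mean with exponent $2/d\le1$. It is increasing, homogeneous of degree one and concave, and hence also superadditive.

**Theorem 1.** *Let $n\ge k+2$ and $Q\ge1$. Suppose that a procedure has budget $(Q,C)$ on all databases of $N$ variables with VIFs at most $V$. Suppose also that on those with $N_\alpha=1$ it examines the best variable with probability at least $p$. Then $p\le M(Q,2C/N)$, that is,*

$$(\alpha-1)\,Q^{2/d}+(V-\alpha)\,(2C/N)^{2/d}\ \ge\ (V-1)\,p^{2/d}.\tag{1}$$

The second assumption holds for every procedure which returns an $\alpha$-good variable with probability $p$. The main difficulty is that a procedure pays only once for each variable, so it may arrange for its queries to return the same decoys repeatedly. An inequality for unions of spherical caps shows that such overlaps do not help.

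We now describe a matching algorithm. The queries of [10] point either along the residual or along a model variable. Ours point along mixtures of the residual and a random direction in $U$.

Let $1\le C<N$ and $M(Q,C/N)\ge1$, which implies $Q>1$. Define $s\in(0,1)$ by $(1-s^2)^{d/2}=C/(NQ)$, and put

$$\delta=\frac1{4\log_2N},\qquad\beta=1+(1-\delta)(\alpha-1),\qquad\theta'=\theta+2\delta\kappa,\qquad\omega=\frac{\sqrt{\delta\varepsilon}}2 .$$

Take a smallest set $u_1,\dots,u_L\in S$ such that every $z\in S$ has $\langle u_i,z\rangle\ge s\sqrt{\theta'}$ for some $i$, and rotate it uniformly at random. Let $\Psi$ consist of those angles $\frac\pi2(1+\omega)^{-j}$, $j=0,1,\dots$, which are at least $V^{-1/2}$. For $t>0$, the *filter* $F(t)$ consists of the queries

$$q=\pm\Big(\frac{\sqrt{\theta'}\cos\psi}{s}\,u_i+\frac{\sqrt\beta\,\sin\psi}{\sqrt t}\,r\Big),\qquad\eta=\sqrt{\theta'\cos^2\psi+\beta\sin^2\psi},\tag{2}$$

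for all $i\le L$, all $\psi\in\Psi$ and both signs. The filter catches every variable with gain at least $\beta t$ and VIF at most $V$, and on average few variables with gain below $t$. The algorithm in Figure 1 searches for the right $t$.

**Algorithm: Stepwise selection with mixed queries**

1. Find $x_0$ maximizing $|\langle r,x\rangle|$. Put $t_j=\frac{g(x_0)}\beta(\alpha/\beta)^j$, and let $J$ be the least integer with $(\alpha/\beta)^J>V$.
2. Draw the rotation of $u_1,\dots,u_L$. Set $\ell\leftarrow1$.
3. Set $lo\leftarrow-1$ and $hi\leftarrow J$.
4. While $hi-lo>1$:
   - Set $j\leftarrow\lfloor(lo+hi)/2\rfloor$ and $A\leftarrow\emptyset$.
   - Ask the queries of $F(t_j)$ with limit $\ell$, adding the answers to $A$. Break off as soon as $|A|\ge\ell$.
   - If $|A|\ge\ell$, set $lo\leftarrow j$.
   - Otherwise, if $A$ contains a variable with gain at least $\beta t_j$, return the best variable in $A$.
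   - Otherwise set $hi\leftarrow j$.
5. If some examined variable has gain at least $t_{lo}$, return it.
6. Set $\ell\leftarrow2\ell$ and go to 3.

**Fig. 1.** The selection algorithm. The *exact version* omits step 5.

**Theorem 2.** *Let $1\le C<N$ and $M(Q,C/N)\ge1$, and put $\Lambda=\log_2(2NV/\varepsilon)$. Suppose that some variable with gain $g^*$ has VIF at most $V$. Then the algorithm in Figure 1 always returns an $\alpha$-good variable, with budget*

$$\big(\,O(k^3\Lambda^4\,Q/\sqrt\varepsilon),\ \ O(k^3\Lambda\,C)\,\big).$$

*The exact version always returns a variable with gain $g^*$. It has the same bound on queries and examines $O(k^3\Lambda C+\Lambda N_\alpha)$ variables in expectation. All implied constants are absolute.*

For fixed $\alpha$ and $V$, Theorems 1 and 2 match up to factors polynomial in $k$ and $\log N$. As $\alpha\to1$ they differ by $1/\sqrt\varepsilon$. The next theorem shows that this factor is necessary.

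**Theorem 3.** *There is an absolute constant $c$ such that, if $V\ge2$, the assumptions of Theorem 1 imply*

$$p\le M\big(c\,k^{3/2}\sqrt\varepsilon\,Q,\ c\,C/N\big).$$

So for all $V\ge2$ and $1<\alpha<V$, the condition $M(\sqrt\varepsilon\,Q,\,C/N)\ge1$ describes the achievable budgets, up to factors in $Q$ and $C$ which are polynomial in $k$ and $\Lambda$.

## 5 Consequences

We first look at procedures which ask few queries, then at the total cost.

### 5.1 A numerical example

The algorithm of [10] asks $2k+2$ queries at step $k$ if both signs of correlation are covered. Table 2 evaluates (1) for $k=5$, where this number is $12$. With twelve queries, even a guarantee of more than half of the best gain requires examining 16% of some databases, however large $N$ is.

**Table 2.** Lower bounds on $C/N$ for $k=5$, $V=10$ and $p=1$.

| $\alpha$ | $Q=12$ | $Q=50$ | least $Q$ at which the bound vanishes |
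|---|---|---|---|
| 1.01 | 49.6% | 48.9% | 27000 |
| 1.1 | 46.4% | 39.7% | 854 |
| 1.5 | 32.5% | 6.6% | 77 |
| 2 | 16.1% | 0 | 27 |

In general, for $p=1$ inequality (1) reads $(2C/N)^{2/d}\ge1-\frac\kappa\theta(Q^{2/d}-1)$. If $\alpha$ and $V$ are fixed, $Q$ is polynomial in $k$, and $k\to\infty$, this gives

$$N/C\le(2+o(1))\,Q^{(\alpha-1)/(V-\alpha)} .$$

For $V=10$ and $\alpha=2$, a procedure with $O(k)$ queries therefore saves a factor of only $O(k^{1/8})$ in the worst case.

A procedure which always finds the best variable satisfies (1) for every $\alpha\in(1,V)$. Letting $\alpha\to1$ gives $C\ge N/2$ for every finite $Q$.

### 5.2 Total cost

**Corollary 1.** *Fix $1<\alpha<V$, let $k\ge4$, $n\ge k+2$ and $N\ge2$, and put*

$$T=\big(\kappa+\theta N^{-2/d}\big)^{-d/2}.$$

*On databases with VIFs at most $V$, the least $Q+C$ needed to find an $\alpha$-good variable with probability $2/3$ is $\Omega(T)$ and $O(Tk^3\log^4N)$. The same bounds hold for finding the best variable when only databases with $N_\alpha=1$ are allowed.*

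*Proof.* We have $1<T<N$ and $M(T,T/N)=1$. Theorem 2 with $Q=C=T$ gives both upper bounds.

For the lower bounds, take a procedure which has budget $(Q,C)$ and succeeds with probability $2/3$ whenever $N_\alpha=1$. Reduce all its limits to at most $\lfloor3C\rfloor+1$. Stop it if it attempts more than $Q$ queries or has examined more than $3C$ variables. It now examines at most $6C+1$ variables on every database. By Markov's inequality it still succeeds with probability $1/3$ when $N_\alpha=1$. Since $C\ge1$, Theorem 1 gives $1/3\le14(Q+C)/T$. ∎

For fixed $k$, the value $T$ tends to $\big(\frac{V-1}{\alpha-1}\big)^{(k-2)/2}$ as $N$ grows. This is exponential in $k$, but the inequality of means gives $T\le N^\theta$ for every $k$, and $T=N^{\theta-o(1)}$ when $k/\log N\to\infty$. So for $\log N\ll k\le N^{o(1)}$ the optimal cost is

$$N^{(V-\alpha)/(V-1)+o(1)}.$$

The exponent falls linearly from $1$ at the accuracy of stepwise regression to $0$ at the accuracy of stagewise regression.

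## 6 Conclusions

For $k\ge4$ we have found the worst case trade-off between index queries and examined variables, up to factors polynomial in $k$ and in logarithms. It is governed by the required accuracy and the variance inflation factor. The large savings observed in [10, 11] must rely on properties of the data, since no choice of queries guarantees them for exact selection. If the best variable has bounded VIF and leads the others by a constant factor, mixed queries find it at a cost polynomial in $k$ and sublinear in $N$.

## A Proof of Theorem 1

We need three lemmas. For $u\in S$ and $h\ge0$ let $G(h)=\sigma\{z:|\langle u,z\rangle|\ge h\}$.

**Lemma 1.** *Let $d\ge2$. For $h\ge0$ and $0<\vartheta\le1$,*

$$G(h)^{2/d}\le1-\vartheta+\vartheta\,G(h/\sqrt\vartheta)^{2/d}.\tag{3}$$

*For $0\le h\le1$,*

$$(1-h^2)^{d/2}/d\le G(h)\le(1-h^2)^{d/2}.\tag{4}$$

*Proof.* For $h\le1$ we have $G(h)=\frac2I\int_h^1(1-t^2)^{d/2-1}dt$, where $I=\int_{-1}^1(1-t^2)^{d/2-1}dt\le2$. Inserting a factor $t\le1$ into the integral gives the lower bound in (4).

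Put $a=1-h^2$ and substitute $1-t^2=a\zeta$. This gives

$$G(h)^{2/d}=a\,\Phi(a)^{2/d},\qquad\Phi(a)=\frac1I\int_0^1\zeta^{d/2-1}(1-a\zeta)^{-1/2}d\zeta .$$

The integrand is increasing and log-convex in $a$, so $\Phi$ is too, by Hölder's inequality. Hence $a$ and $\Phi(a)^{2/d}$ are nonnegative, increasing and convex, and their product is convex.

It follows that $f(v)=G(\sqrt v)^{2/d}$ is convex on $[0,1]$. It decreases from $f(0)=1$ to $f(1)=0$ and vanishes afterwards, so it is convex on $[0,\infty)$. The inequality $f(\vartheta v)\le(1-\vartheta)f(0)+\vartheta f(v)$ gives (3). The inequality $f(v)\le1-v$ on $[0,1]$ gives the upper bound in (4). ∎

**Lemma 2.** *Let $K_j^-\subseteq K_j^+$ be finitely many pairs of concentric caps in $S$, and let $W^\pm=\bigcup_jK_j^\pm$. There are numbers $\lambda_j\in[0,1]$ such that*

$$\sigma(W^+)=\sum_j\lambda_j\,\sigma(K_j^+),\qquad\sigma(W^-)\ge\sum_j\lambda_j\,\sigma(K_j^-).$$

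*Proof.* We use a decomposition into star-shaped cells, as in the classical treatment of parallel sets [7]. We may assume that the caps are closed and that $\sigma(K_j^+)>0$. Let $K_j^+$ have center $u_j$ and angular radius $\rho_j$. Assign each $z\in W^+$ to the smallest index $j$ minimizing $\operatorname{dist}(z,u_j)-\rho_j$. This partitions $W^+$ into cells $P_j\subseteq K_j^+$. Put $\lambda_j=\sigma(P_j)/\sigma(K_j^+)$, which gives the equality.

Move a point of $P_j$ towards $u_j$ along a shortest arc. Its distance to $u_j$ decreases at least as much as its distance to any other center, so the point stays in $P_j$. Thus in each direction $v$ from $u_j$ the cell is an arc starting at $u_j$, of some length $\rho(v)\le\rho_j$.

Let $m(v)$ be the measure of a cap of radius $\rho(v)$. Polar coordinates, with $v$ uniform, give $\sigma(P_j)=\mathbb E\,m(v)$ and

$$\sigma(P_j\cap K_j^-)=\mathbb E\min\{m(v),\sigma(K_j^-)\}\ge\mathbb E\,\frac{m(v)\,\sigma(K_j^-)}{\sigma(K_j^+)}=\lambda_j\sigma(K_j^-).$$

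The sets $P_j\cap K_j^-$ are disjoint subsets of $W^-$, so summing proves the inequality. ∎

**Lemma 3.** *Consider a procedure which asks at most $Q$ queries, where $Q\ge1$. Fix its random bits and all variables except the $i$-th. There are at most $Q$ sets $R_j$ such that the procedure examines the $i$-th variable $x$ exactly when $x\in\bigcup_jR_j$. Each $R_j$ is an open or closed halfspace, the empty set or the whole space.*

*Proof.* Run the procedure with the $i$-th variable withheld from the index. Stop it if it attempts more than $Q$ queries, or if the answers become inconsistent with every allowed value of $x$.

Let $(q,\eta,\ell)$ be the $j$-th query of this run. The variable $x$ would be returned exactly when $\langle q,x\rangle\ge\eta$ and fewer than $\ell$ other variables precede it. This condition has the form $\langle q,x\rangle\ge\eta'$ or $\langle q,x\rangle>\eta'$, and it defines $R_j$. If $x\notin R_j$, its presence does not change the answer. So the real run agrees with this one until the first $j$ with $x\in R_j$, and $x$ is examined at that point.

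If the run with $x$ withheld tries to read variable $i$ by its number, then the real run examines $x$ in every case. We then take the whole space as the only set. ∎

*Proof (of Theorem 1).* Use Table 1 with $\tau=1/V$, so that $(1-\alpha\tau)/(1-\tau)=\theta$. Draw $z_1,\dots,z_N\in S$ and signs $\xi_1,\dots,\xi_N$ uniformly and independently. Let $D_0$ be the database of the decoys $x^-(z_i,\xi_i)$. Let $D_i$ be $D_0$ with the $i$-th decoy replaced by $x^+(z_i)$. All these databases have VIFs at most $V$, and $D_1,\dots,D_N$ have $N_\alpha=1$.

Fix $i$, the other variables and the random bits, and take the sets $R_j$ from Lemma 3. They do not depend on $z_i$ or $\xi_i$. Let $\bar x(z)$ be the midpoint of $x^-(z,1)$ and $x^-(z,-1)$, and define

$$K_j^+=\{z:x^+(z)\in R_j\},\qquad K_j^-=\{z\in K_j^+:\bar x(z)\in R_j\},\qquad W^\pm=\bigcup_jK_j^\pm .$$

The conditional probability that variable $i$ is examined in $D_i$ is $\sigma(W^+)$. A halfspace containing $\bar x(z)$ contains at least one of the two decoys $x^-(z,\pm1)$. So the conditional probability that variable $i$ is examined in $D_0$ is at least $\sigma(W^-)/2$. Averaging over everything that was fixed, with $i$ uniform, gives

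$$p\le\mathbb E\,\sigma(W^+),\qquad\mathbb E\,\sigma(W^-)\le2C/N.\tag{5}$$

We next compare the two sets belonging to one query. If $R_j$ is trivial or $\mathbf Hq=0$, they are both empty or both equal to $S$. Otherwise rescale $q$ and $\eta'$ so that $u=\mathbf Hq$ has unit norm. Up to sets of measure zero,

$$K_j^+=\{\langle u,z\rangle\ge h\},\qquad K_j^-=\{\langle u,z\rangle\ge\max(h,h/\sqrt\theta)\},\qquad h=\frac{\eta'-\langle q,r\rangle\sqrt\tau}{\sqrt{1-\tau}} .\tag{6}$$

If $h\le0$, the two caps are equal. If $h>0$, their measures are $G(h)/2$ and $G(h/\sqrt\theta)/2$, and (3) gives $\sigma(K_j^+)\le M(1/2,\sigma(K_j^-))$. In every case $\sigma(K_j^+)\le M(1,\sigma(K_j^-))$.

By Lemma 2 and the homogeneity, superadditivity and monotonicity of $M$,

$$\sigma(W^+)\le\sum_jM\big(\lambda_j,\lambda_j\sigma(K_j^-)\big)\le M\Big(\sum_j\lambda_j,\ \sum_j\lambda_j\sigma(K_j^-)\Big)\le M\big(Q,\sigma(W^-)\big).\tag{7}$$

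Jensen's inequality and (5) now give $p\le M(Q,2C/N)$. ∎

## B Proof of Theorem 2

We say that $x$ *passes* $F(t)$ if $\langle q,x\rangle\ge\eta$ for one of the queries (2). We call $x$ *aligned* if $\mathbf Hx\ne0$ and $|\langle u_i,x\rangle|\ge s\|\mathbf Hx\|$ for some $i$. Let $Z$ be the number of aligned variables. It does not depend on $t$.

**Lemma 4.** *(a) Every variable with VIF at most $V$ and $g(x)\ge\beta t$ passes $F(t)$. (b) Every variable with $g(x)<t$ which passes $F(t)$ is aligned.*

*Proof.* Put $v(\psi)=(\sqrt{\theta'}\cos\psi,\sqrt\beta\sin\psi)$, so that the threshold in (2) is $\|v(\psi)\|$.

(a) Both signs are queried, so we may assume $\langle r,x\rangle\ge0$. Write $\tau=\tau(x)=\sin^2\varphi$ with $V^{-1/2}\le\varphi\le\pi/2$. By the covering property, some $i$ has $\langle u_i,x\rangle/s\ge\sqrt{\theta'}\cos\varphi$. Also $\langle r,x\rangle/\sqrt t\ge\sqrt\beta\sin\varphi$. For this $i$, the plus sign and any $\psi\in\Psi$,

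$$\langle q,x\rangle\ge\langle v(\psi),v(\varphi)\rangle\ge0 .$$

From $\tau\ge1/V$ we get $\kappa(1-\tau)\le(\alpha-1)\tau$. Therefore

$$\|v(\varphi)\|^2=1+(\beta-1)\tau-(1-2\delta)\kappa(1-\tau)\ge1+\delta(\alpha-1)\tau .$$

Choose $\psi\in\Psi$ with $\varphi\le\psi\le(1+\omega)\varphi$. Then $\|v(\psi)\|\ge\|v(\varphi)\|\ge1$, because $\beta>\theta'$. Moreover $\sin(\psi-\varphi)\le\omega\varphi\le\sqrt{\delta\varepsilon\tau}$. Using Lagrange's identity, $\theta'\beta\le\alpha$ and $\alpha\varepsilon=\alpha-1$, we obtain

$$\frac{\langle v(\psi),v(\varphi)\rangle^2}{\|v(\psi)\|^2}=\|v(\varphi)\|^2-\frac{\theta'\beta\sin^2(\psi-\varphi)}{\|v(\psi)\|^2}\ge1+\delta(\alpha-1)\tau-\alpha\delta\varepsilon\tau=1 .$$

Hence $\langle q,x\rangle\ge\|v(\psi)\|$.

(b) By the Cauchy–Schwarz inequality, $\langle u_i,x\rangle^2/s^2+\langle r,x\rangle^2/t\ge1$ for some $i$. If $\mathbf Hx=0$, this says $g(x)\ge t$, which is excluded. Since $\langle r,x\rangle^2\le t\,\tau(x)$, we get $\langle u_i,x\rangle^2\ge s^2(1-\tau(x))=s^2\|\mathbf Hx\|^2$. ∎

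**Lemma 5.** *$L=O(k^3Q)$ and $\mathbb EZ=O(k^3C)$.*

*Proof.* We use a theorem of Böröczky and Wintsche [2]. For $d\ge2$, the $d$-dimensional sphere can be covered by $O(d\ln d/\mu)$ caps of any given normalized measure $\mu<1/2$, with an absolute implied constant. Here $\mu=G(s\sqrt{\theta'})/2$.

We have $(1-\theta s^2)^{d/2}=M(Q,C/N)/Q\ge1/Q$ and $(1-s^2)^{d/2}\ge1/(NQ)$. Also $1-\theta's^2=(1-2\delta)(1-\theta s^2)+2\delta(1-s^2)$. The weighted inequality of means gives

$$(1-\theta's^2)^{d/2}\ge Q^{-1}N^{-2\delta}=\frac1{\sqrt2\,Q}.$$

By (4), $\mu\ge1/(2\sqrt2\,dQ)$, which bounds $L$. Each $u_i$ is uniform on $S$, so (4) also gives $\mathbb EZ\le NL\,G(s)\le LC/Q$. ∎

*Proof (of Theorem 2).* Let $x^*$ have gain $g^*$ and VIF at most $V$. Then

$$g(x_0)\le g^*\le V\langle r,x^*\rangle^2\le V\langle r,x_0\rangle^2\le Vg(x_0),$$

so $\beta t_0\le g^*<\beta t_J$.

Call one iteration of step 4 a *test*. If a test ends with $|A|<\ell$, then all its queries were asked and no answer was truncated. By Lemma 4(a), $A$ then contains $x^*$ whenever $g^*\ge\beta t_j$. Hence any variable returned in step 4 has gain $g^*$, and the inequality $g^*<\beta t_{hi}$ is maintained.

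Suppose that the loop ends without returning. Then $hi\ge1$ and $lo=hi-1\ge0$, so the test at $t_{lo}$ collected at least $\ell$ variables. Furthermore $g^*<\beta t_{lo+1}=\alpha t_{lo}$. Every variable with gain at least $t_{lo}$ is therefore $\alpha$-good, and step 5 is correct.

By Lemma 4(b), at most $Z$ of the variables collected at $t_{lo}$ have gain below $t_{lo}$. So the algorithm stops as soon as $\ell>Z$. If $\ell>\min\{Z+N_\alpha,N\}$, collecting $\ell$ variables at $t_{lo}$ is impossible, so step 4 must return. Both versions thus use $O(\Lambda)$ values of $\ell$. The last value is at most $2Z+1$, or $2(Z+N_\alpha)$ in the exact version.

Since $\alpha/\beta\ge1+\delta\varepsilon$, we have $J=O(1+\ln V/(\delta\varepsilon))$, and each value of $\ell$ needs $O(\Lambda)$ tests. A test asks at most $2L|\Psi|$ queries, where $|\Psi|=O(\Lambda^{3/2}/\sqrt\varepsilon)$. It examines fewer than $2\ell$ variables. Summing over $\ell$ gives $O(\Lambda^{7/2}L/\sqrt\varepsilon)$ queries and $O(\Lambda(Z+1))$ examined variables, or $O(\Lambda(Z+N_\alpha))$ in the exact version. Lemma 5 completes the proof. ∎

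## C Proof of Theorem 3

We make the tolerance of the hidden variable random as well. A query then separates it from the decoys only for a small fraction of the tolerances.

*Proof (of Theorem 3).* If $\alpha-1>1/(4d)$, then $k^{3/2}\sqrt\varepsilon\ge1$ and Theorem 1 suffices. Assume $\alpha-1\le1/(4d)$. Since $V\ge2$, we also have $\kappa\le1/(4d)$.

Repeat the construction of Appendix A, giving each variable its own parameter $\tau=b^2$. The values $b$ are independent and uniform on $[V^{-1/2},(1+\frac1{4d})V^{-1/2}]$. Then $b^2\le(1+\gamma)/V$ with $\gamma=0.54/d$, and $\alpha b^2<1$. The role of $\kappa$ is now played by

$$\kappa_b=\frac{(\alpha-1)b^2}{1-b^2},\qquad\text{where}\qquad\kappa\le\kappa_b\le\frac{1+\gamma}{1-\gamma}\,\kappa\le\Big(1+\frac2d\Big)\kappa .$$

Let $\theta_b=1-\kappa_b$, and let $M_b$ be the power mean with weights $\kappa_b,\theta_b$. Then $M_b\le(1+2/d)^{d/2}M\le eM$.

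The sets $R_j$ do not depend on the parameter $b$ of the $i$-th variable. For each $b$, define $K_j^\pm$ and $W^\pm$ as before. Then (5) holds with the expectation also taken over $b$, and (6) holds with $\theta_b$ in place of $\theta$.

Call a query *shallow* at $b$ if its value $h$ in (6) satisfies $0<h<1$ and $G(h)^{2/d}<d\kappa_b$. A query which is not shallow has

$$\sigma(K_j^+)\le2\sigma(K_j^-).\tag{8}$$

This is immediate if the caps are equal or $h\ge1$. In the remaining case (3) gives

$$G(h/\sqrt{\theta_b})^{2/d}\ge G(h)^{2/d}-\kappa_b\ge(1-1/d)\,G(h)^{2/d},$$

and $(1-1/d)^{d/2}\ge1/2$.

For a shallow query, (4) and $d^{2/d}<3$ give $1-h\le1-h^2<3d\kappa_b\le6d\kappa$. So the function

$$f(b)=\sqrt{1-b^2}\,(1-h)=\sqrt{1-b^2}+\langle q,r\rangle b-\eta'$$

takes a value in $(0,6d\kappa)$. Since $f''\le-1$, the set of such $b$ is a union of at most two intervals on which $f$ is monotone. On such an interval of length $l$ the function changes by at least $l^2/2$, so $l\le\sqrt{12d\kappa}$. A fixed query is therefore shallow with probability at most

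$$2\sqrt{12d\kappa}\cdot4d\sqrt V\le c_1k^{3/2}\sqrt\varepsilon ,$$

where $c_1$ is absolute and we used $\kappa V\le2(\alpha-1)\le3\varepsilon$.

Let $Q_b$ be the number of queries shallow at $b$. Apply Lemma 2, treating the shallow queries as in (7) and the others by (8). This gives

$$\sigma(W^+)\le2\sigma(W^-)+e\,M\big(Q_b,\sigma(W^-)\big).$$

By (5) and Jensen's inequality,

$$p\le4C/N+e\,M\big(c_1k^{3/2}\sqrt\varepsilon\,Q,\ 2C/N\big).$$

Finally, $M(a,x)\ge\theta^{d/2}x\ge(1-d\kappa/2)\,x\ge\frac78x$ for all $a,x\ge0$. Hence $p\le6M(c_1k^{3/2}\sqrt\varepsilon\,Q,2C/N)$, and the homogeneity of $M$ gives the theorem. ∎
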